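# Statistical Limits of Group-Invariant GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Katsoulakis, Rey-Bellet and Zhu showed that a GAN with a built-in finite symmetry group $\Sigma$ learns an invariant distribution on $\mathbb R^d$ from $n$ samples at essentially the Wasserstein rate $(|\Sigma|n)^{-1/d}$. Their guarantee uses a generator with order $n$ weights and $m\gtrsim n^{2+2/d}\log^3 n$ noise samples. We determine how far these requirements can be relaxed by finding the worst-case error of their estimator up to constant factors. For their deepest generators, the exponent $2+2/d$ is necessary. With the best architecture, order $|\Sigma|^{2/d}n^{1+2/d}$ noise samples and order $\sqrt n$ weights are necessary and sufficient. The lower bounds hold for every discriminator class, and the general theorem covers all compact orthogonal groups. We also show that averaging a ReLU network with $N$ weights over a finite group adds a term of exact order $N\log|\Sigma|$ to its pseudo-dimension, in every fixed input dimension.

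## 1. Introduction

Generative adversarial networks (GANs) learn a distribution by transforming noise until a discriminator cannot tell the output from the data. When the data have a known symmetry, it can be built into both networks [2]. Chen, Katsoulakis, Rey-Bellet and Zhu [1] quantified the benefit: a finite group $\Sigma$ multiplies the effective number of data points by $|\Sigma|$.

Their estimator is trained on $n$ data points and $m$ draws of the noise. The proof applies to every minimizer of the empirical loss and allows a generator of width $W$ and depth $L$ with $W^2L\asymp n$. It requires $m\gtrsim n^{2+2/d}\log^3n$, far more noise than data. This condition comes from a uniform convergence bound, so it could be an artifact of the proof.

In this paper, we show that the polynomial excess of noise over data is unavoidable. Put $V\asymp W^2L^2\log W$. On the unit ball of $\mathbb R^d$, $d\ge3$, the worst-case error over targets and minimizers has order

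$$
(|\Sigma|n)^{-1/d}+(|\Sigma|V)^{-1/d}+\min\{1,\sqrt{V/m}\}. \tag{1}
$$

No logarithmic factors are lost when the width is bounded or the depth is at most polynomial in the width. Optimizing the architecture gives

$$
(|\Sigma|n)^{-1/d}+(|\Sigma|m)^{-1/(d+2)}. \tag{2}
$$

Thus noise enters with a worse exponent than data, and the choice $m=n$ does not guarantee the minimax rate. The last term of (1) is attained by generators that reproduce the symmetrized data exactly on the training noise, so no discriminator can remove it. Theorem 1 and Corollary 1 give the precise statements.

Our second result concerns the discriminator. The analysis of the noise in [1] treats the pseudo-dimension bound for a ReLU network as unchanged by group averaging, because averaging adds no parameters. We prove that for every finite $\Sigma\subset O(d)$, and the same network shapes, the averaged class has pseudo-dimension of order

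$$
W^2L\,\bigl(L\log W+\log|\Sigma|\bigr). \tag{3}
$$

Both results use a bound on the sign patterns of ReLU networks in which the logarithm of the number of inputs is not multiplied by the depth.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 treats the error of the estimator, and Section 5 treats the discriminator. We conclude in Section 6. Most proofs are deferred to Sections 7 and 8.

## 2. Related work

The statistical gain from invariance in estimating divergences is studied in [3, 4]. Upper bounds for GANs trained on finitely many noise samples appear in [5, 6, 7], and the exponent $2+2/d$ goes back to Huang et al. [6]. For generators of bounded depth, the proofs in [1, 6] already show that $n^{1+2/d}$ noise samples suffice up to logarithms. We know of no matching lower bound, even for the trivial group. The failure exhibited by Arora et al. [8] is caused by a weak discriminator, whereas ours persists for the Wasserstein distance itself.

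Generation from scalar noise is studied in [9, 10, 11]. Yang, Li and Wang [11] obtain the approximation rate $(W^2L)^{-1/d}$. For the trivial group, Lemma 2 gives the exact rate $(W^2L^2\log W)^{-1/d}$ with unrestricted weights. Our constructions use bit extraction, as developed in [12, 13, 14, 15]. Our counting argument adapts the classical reduction to components of level sets [16, Chapter 7] and combines it with the layerwise count of [12].

Averaging does not increase Rademacher complexity under an invariant distribution [17]. On the other hand, [18, 19] show that the VC dimension of group-convolutional networks grows with the logarithm of the group size. Their inputs are arbitrary signals on the group, so the input dimension grows as well. In (3), the input dimension is fixed, the representation is arbitrary, and the coefficient of $\log|\Sigma|$ is sharp in both width and depth.

## 3. Background and problem setup

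### 3.1 Integral probability metrics and symmetrization

For a function class $\mathcal F$, write $d_{\mathcal F}(\alpha,\beta)=\sup_{f\in\mathcal F}\int f\,d(\alpha-\beta)$. Let $\Sigma$ be a compact subgroup of $O(d)$, and let $\sigma$ be Haar distributed on it. Set $S_\Sigma f(x)=\mathbb E f(\sigma x)$, and let $S^\Sigma\alpha$ be the law of $\sigma x$ for an independent $x\sim\alpha$.

The operator $S_\Sigma$ maps the 1-Lipschitz functions on $\mathbb R^d$ onto the class $\Gamma_\Sigma$ of invariant ones. Hence

$$
\mathcal W_\Sigma(\alpha,\beta):=\mathcal W_1(S^\Sigma\alpha,S^\Sigma\beta)=d_{\Gamma_\Sigma}(\alpha,\beta)\le\mathcal W_1(\alpha,\beta).
$$

The distance between orbits is $\tau(x,y)=\min_{\sigma\in\Sigma}|x-\sigma y|$.

### 3.2 Assumptions on the target and the source

**Assumption 1.** The domain $\mathcal X$ is a compact invariant subset of the closed unit ball. Its orbit space is connected and has $\tau$-diameter at least $1/2$.

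The unit ball satisfies this for every $\Sigma$.

**Assumption 2.** The noise law $\rho$ is a probability measure on $\mathbb R^{d'}$ whose first coordinate $z^{(1)}$ has a density bounded by $B/(1+t^2)$.

This includes standard Gaussian noise and uniform noise on the unit cube, in any dimension.

Let $\mathcal P_\Sigma(\mathcal X)$ be the set of invariant laws on $\mathcal X$. We write $\widehat\mu_n$ and $\widehat\rho_m$ for the empirical measures of independent i.i.d. samples from the target $\mu$ and from $\rho$.

**Definition 1.** The covering radii and the worst-case sampling error are

$$
\varepsilon(M)=\min_{a_1,\dots,a_M\in\mathcal X}\ \max_{x\in\mathcal X}\ \min_i\tau(x,a_i),\qquad
r_n=\sup_{\mu\in\mathcal P_\Sigma(\mathcal X)}\mathbb E\,\mathcal W_\Sigma(\widehat\mu_n,\mu).
$$

### 3.3 Network architecture and the estimator

Let $\mathcal{NN}(W,L)$ denote the fully connected ReLU networks with $L$ hidden layers, width at most $W$, and arbitrary real weights. Put

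$$
N=(L+1)W(W+1),\qquad V=W^2L^2\lceil\log W\rceil,\qquad V_+=W^2L^2\min\{W,\lceil\log (WL)\rceil\}.
$$

If the input and output dimensions are at most $W$, there are at most $N$ parameters.

The generator class $\mathcal G$ consists of networks $\mathbb R^{d'}\to\mathbb R^d$ in $\mathcal{NN}(W,L)$, with each output coordinate clipped to $[-1,1]$. Some bound on the outputs is needed, since a minimizer could otherwise be arbitrarily large between noise samples.

**Assumption 3.** We have $W\ge d'$ and $W,L\ge W_0$, where $W_0=W_0(d,B)$ is a sufficiently large constant. For a fixed $b\ge W_0$, either $W\le b$ or $L\le W^b$.

The last condition ensures that $V_+\le(b+1)V$.

The discriminator class $\mathcal D=-\mathcal D$ is any nonempty class of continuous invariant functions. The averaged networks $S_\Sigma[\mathcal{NN}]$ of [1] are one example. Its approximation error is

$$
\Delta_1=\sup_{f\in\Gamma_\Sigma,\ f(0)=0}\ \inf_{h\in\mathcal D}\ \sup_{|x|\le\sqrt d}|f(x)-h(x)|.
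$$

As in [1], the training loss is $\mathcal L(g)=d_{\mathcal D}(S^\Sigma[g_\sharp\widehat\rho_m],\widehat\mu_n)$, which is nonnegative. The learned distribution is $S^\Sigma[g_\sharp\rho]$.

**Definition 2.** Fix $\eta\ge0$. A *GAN estimator* is a measurable choice of $\widehat g\in\mathcal G$ from the two samples such that $\mathcal L(\widehat g)\le\inf_{\mathcal G}\mathcal L+\eta$. We assume that one exists and set

$$
\mathcal R(n,m)=\sup_{\widehat g}\ \sup_{\mu\in\mathcal P_\Sigma(\mathcal X)}\mathbb E\,\mathcal W_1(S^\Sigma[\widehat g_\sharp\rho],\mu).
$$

### 3.4 Notation

The constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,B,b$. In particular, they do not depend on $\Sigma$, $\mathcal X$ or $d'$. A subscript indicates any further dependence. We will use the elementary bound $N\log(NV)\lesssim V$.

## 4. Learning distributions from finitely many noise samples

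Assumptions 1–3 hold throughout this section, except in Lemma 1. We begin with the counting bound. A *test* asks whether the pre-activation of a specified hidden or output unit, at a specified input, exceeds a specified threshold.

**Lemma 1 (Sign patterns).** *Let $W,L\ge2$, with input and output dimensions at most $W$. As the weights vary, any $s$ tests on $\mathcal{NN}(W,L)$ have at most $(2s+1)^Ne^{CV_+}$ joint outcomes, where $C$ is absolute.*

The usual layerwise bound has exponent $NL$ on $s$. That would cost a logarithm in the next lemma and a factor $L$ in the last term of (3).

**Lemma 2 (Generator approximation error).**

$$
\sup_{\mu\in\mathcal P_\Sigma(\mathcal X)}\ \inf_{g\in\mathcal G}\mathcal W_\Sigma(g_\sharp\rho,\mu)\asymp\varepsilon(V).
$$

**Lemma 3 (Error from the target).** *Every estimator $\widehat\nu$ based on the two samples satisfies $\sup_{\mu\in\mathcal P_\Sigma(\mathcal X)}\mathbb E\,\mathcal W_\Sigma(\widehat\nu,\mu)\ge r_n/4$.*

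**Lemma 4 (Overfitting the source).** *Let $n\ge2$ divide $m$. Suppose that $\mu\in\mathcal P_\Sigma(\mathcal X)$ gives mass at least $a$ to each of two invariant Borel sets at distance at least $\gamma>0$. Suppose also that $n\le cW^2L$, or that $\mu$ is supported on two orbits. Then there is a measurable choice of $\widetilde g\in\mathcal G$ such that*

$$
S^\Sigma[\widetilde g_\sharp\widehat\rho_m]=S^\Sigma[\widehat\mu_n]\quad\text{almost surely}, \tag{4}
$$

*and $\mathbb E\,\mathcal W_\Sigma(\widetilde g_\sharp\rho,\mu)\gtrsim a^2\gamma\min\{1,\sqrt{V/m}\}$.*

In the regime $n\le cW^2L$ considered in [1], this applies to every target that is not concentrated on a single orbit.

**Lemma 5 (Uniform error from the source).** *For every $\mu\in\mathcal P_\Sigma(\mathcal X)$,*

$$
\mathbb E\sup_{g\in\mathcal G}\bigl|\mathcal W_\Sigma(g_\sharp\rho,\mu)-\mathcal W_\Sigma(g_\sharp\widehat\rho_m,\mu)\bigr|\lesssim\varepsilon(V)+\min\{1,\sqrt{V/m}\}.
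$$

These lemmas determine the error of the estimator.

**Theorem 1 (Main theorem).** *Let $\Phi=r_n+\varepsilon(V)+\min\{1,\sqrt{V/m}\}$.*

*(a) If $n$ divides $m$, then $\mathcal R(n,m)\gtrsim\Phi$ for every discriminator class and every $\eta\ge0$.*

*(b) If all discriminators are $H$-Lipschitz, with $H\ge1$, then for all $n,m$,*

$$
\mathcal R(n,m)\lesssim H\Phi+\Delta_1+\eta.
$$

*If $n$ divides $m$ and $n\le cW^2L$, this bound holds with $H=1$ and no Lipschitz hypothesis.*

*Proof.* (a) Lemmas 2 and 3 give $\mathcal R\gtrsim r_n+\varepsilon(V)$. Let $\mu$ give mass $1/2$ to each of two orbits at distance at least $1/2$. If $n=1$, this target shows that $r_1\ge1/4$, and we are done.

Otherwise, modify any GAN estimator so that it returns the generator of Lemma 4 on samples from these two orbits. By (4), that generator has loss zero, so the modified rule is still a GAN estimator. Lemma 4 gives the last term of $\Phi$.

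(b) Put

$$
\Xi=\sup_{g\in\mathcal G}\bigl|\mathcal W_\Sigma(g_\sharp\rho,\mu)-\mathcal W_\Sigma(g_\sharp\widehat\rho_m,\widehat\mu_n)\bigr|.
$$

Lemma 5 and the triangle inequality give $\mathbb E\,\Xi\lesssim\Phi$. Since $\mathcal W_\Sigma(g_\sharp\widehat\rho_m,\widehat\mu_n)\le\mathcal L(g)+2\Delta_1$, we have

$$
\mathcal W_\Sigma(\widehat g_\sharp\rho,\mu)\le\Xi+2\Delta_1+\eta+\inf_{\mathcal G}\mathcal L.
$$

For $H$-Lipschitz discriminators, $\inf\mathcal L\le H\bigl(\inf_g\mathcal W_\Sigma(g_\sharp\rho,\mu)+\Xi\bigr)$, and Lemma 2 finishes the proof. In the last case of the theorem, $\inf\mathcal L=0$ almost surely by Proposition 1 below. ∎

**Corollary 1 (Finite groups on the ball).** *Let $\mathcal X$ be the unit ball, $d\ge3$, and $\Sigma$ finite. Let $n$ divide $m$, and suppose that Theorem 1(b) applies with $H\lesssim1$ and $\Delta_1+\eta\lesssim r_n$. Then $\mathcal R(n,m)$ has order (1) whenever $n,V\ge n_0(\Sigma)$. The lower bound holds without the restriction $n,V\ge n_0(\Sigma)$.*

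**Remark 1 (Optimal requirements).** For large $n$, the guarantee $\mathcal R\lesssim(|\Sigma|n)^{-1/d}$ holds exactly when

$$
n\lesssim V\lesssim m\,(|\Sigma|n)^{-2/d}.
$$

This has three consequences.

- The generators of bounded width and depth $L\asymp n$ allowed in [1] have $V\asymp n^2$. They need $m\gtrsim|\Sigma|^{2/d}n^{2+2/d}$, so only the factor $\log^3n$ can be removed.
- Some architecture attains the guarantee if and only if $m\gtrsim|\Sigma|^{2/d}n^{1+2/d}$.
- Bounded width and depth of order $\sqrt n$ suffice. Order $\sqrt n$ weights are also necessary, because $V\lesssim N^2$.

Balancing the last two terms of (1) gives (2).

**Remark 2 (The gain from symmetry).** By (1), an invariant GAN with resources $(n,m,V)$ has the error of an ordinary GAN with resources $(|\Sigma|n,|\Sigma|m,|\Sigma|V)$. The dimension of the noise has no effect on this worst-case order. Theorem 1 also applies to low-dimensional supports and infinite compact groups, which enter only through $r_n$ and $\varepsilon(V)$.

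**Remark 3 (Other shapes).** Without the last condition of Assumption 3, the same proofs give (a) with $\varepsilon(V_+)$ in place of $\varepsilon(V)$, and (b) with $\sqrt{V_+/m}$ in place of $\sqrt{V/m}$. Since $V_+\lesssim V\log L$, the exponents in Remark 1 are unchanged.

The supremum over minimizers in Definition 2 is essential, as the next result shows.

**Proposition 1 (A good minimizer).** *If $n$ divides $m$ and $n\le cW^2L$, there is a GAN estimator that satisfies (4) for every target and has expected error $\lesssim r_n$ whenever $m\ge n\log n$.*

An improvement on Remark 1 must therefore specify which minimizer is selected, or restrict the generator class.

## 5. Capacity of invariant discriminators

The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ is the largest $p$ for which there are points $x_1,\dots,x_p$ and thresholds $y_1,\dots,y_p$ such that $(\mathbf 1\{f(x_i)>y_i\})_{i\le p}$ takes all $2^p$ values as $f$ ranges over $\mathcal F$. In this section, $\mathcal{NN}(W,L)$ consists of real-valued networks on the unit ball of $\mathbb R^d$.

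**Theorem 2.** *For every finite $\Sigma\subset O(d)$ and all $W,L\ge W_0(d)$,*

$$
c_d\bigl(V+W^2L\log|\Sigma|\bigr)\le\operatorname{Pdim}\bigl(S_\Sigma[\mathcal{NN}(W,L)]\bigr)\le C\bigl(V_++W^2L\log|\Sigma|\bigr).
$$

*Here $C$ is absolute and $c_d>0$ depends only on $d$. Under Assumption 3, both sides have order (3).*

**Example 1 (Planar rotations).** Let $\Sigma$ be the rotation group of order $q\ge200$ in the plane. The proof shows that the averages of the one-parameter family

$$
\operatorname{ReLU}\bigl(y_1/q-|y_2-\theta|\bigr),\qquad\theta\in[0,1],
$$

shatter $\lfloor\log_{10}(q/2)\rfloor$ points. Thus three neurons with weights in $[-1,1]$ have unbounded pseudo-dimension after averaging, as $q\to\infty$.

**Remark 4.** The pseudo-dimension estimate in the proof of [1, Lemma 6] therefore cannot be uniform in $\Sigma$. This does not affect that lemma for a fixed group as $n\to\infty$.

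## 6. Conclusion and future work

We have found the order of the worst-case error of group-invariant GANs as a function of the data, the noise and the generator. A generator needs enough capacity to describe a distribution on the orbit space. That same capacity lets it fit the fluctuations of its training noise, and the balance produces the exponent $1/(d+2)$.

Our lower bound concerns a fixed noise sample and unrestricted generator weights, as in [1]. It does not say which minimizer gradient training selects. It would be useful to know which regularizers exclude the minimizers of Lemma 4. The logarithmic gap in Remark 3 and the pseudo-dimension of averages over infinite compact groups are also left open.

## 7. Proofs of results related to Theorem 1

### 7.1 Proof of Lemma 1

We use the following consequence of the bound of Basu, Pollack and Roy [20]. For $s'\ge N$ real polynomials of degree at most $D$ in $N$ variables, the realizations of all sign conditions have at most

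$$
(8es'D/N)^N \tag{5}
$$

connected components in total.

**Step 1: reduction to at most $N$ tests.** Write the tests as $F_i(\theta)>y_i$, with $\theta\in\mathbb R^N$. Each $F_i$ is locally Lipschitz. Choose one parameter vector for each attainable outcome $\xi\in\{0,1\}^s$. Then choose $y_i<t_i^0<t_i^1$ so close to $y_i$ that each chosen vector lies in the corresponding set

$$
K_\xi=\{\theta:\ F_i(\theta)\le t_i^0\text{ if }\xi_i=0,\quad F_i(\theta)\ge t_i^1\text{ if }\xi_i=1\}.
$$

These sets are closed and pairwise disjoint. A locally Lipschitz map $\mathbb R^N\to\mathbb R^{N+1}$ has a null image. We may therefore choose the thresholds so that no $\theta$ satisfies $F_i(\theta)\in\{t_i^0,t_i^1\}$ for $N+1$ indices.

For an attainable $\xi$, take $\theta\in K_\xi$ whose set $S$ of tight constraints is maximal. Then $|S|\le N$. Let $Z$ be the component containing $\theta$ of the level set $\{F_i=t_i^{\xi_i}\text{ for all }i\in S\}$.

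By maximality, all constraints outside $S$ are strict at every point of $Z\cap K_\xi$. So $Z\cap K_\xi$ is open and closed in $Z$, which gives $Z\subset K_\xi$. Different outcomes thus give different components. The number of level sets involved is at most $\sum_{j\le N}\binom sj2^j\le(2s+1)^N$.

**Step 2: components of one level set.** A level set involves at most $N$ inputs. Partition $\mathbb R^N$ according to which hidden units are active on these inputs. There are at most $2^{NWL}$ such patterns.

Once the pattern is fixed in the earlier layers, the at most $NW$ pre-activations in the next hidden layer are polynomials of degree at most $L$. Applying (5) layer by layer bounds the number of patterns also by $(8eWL)^{NL}$.

For each pattern, the corresponding part of the level set is a union of sign conditions on at most $N(WL+1)$ polynomials of degree at most $L+1$. By (5), it has at most $(CWL^2)^N$ components. The whole level set therefore has at most $e^{CV_+}$ components. ∎

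**Lemma 6 (Entropy).** *Let $\nu$ be any probability measure on $\mathbb R^{d'}$, and let $0<\delta<1$. If $g_1,\dots,g_J\in\mathcal G$ are $\delta$-separated in $L^1(\nu)$, then $\log J\lesssim V+N\log(1/\delta)$.*

*Proof.* Assume $J\ge3$. Draw $z\sim\nu$, a uniform output coordinate, and a uniform threshold in $(-1,1)$. The resulting test is unaffected by clipping, and it distinguishes any given pair of generators with probability at least $\delta/(2d)$.

By a union bound, some $s=\lceil4d\delta^{-1}\log J\rceil$ tests distinguish all pairs. Lemma 1 gives $\log J\le CV+N\log(C\delta^{-1}\log J)$. Now use $N\log\log J\le\frac12\log J+N\log(2N)$. ∎

### 7.2 Two constructions

**Lemma 7 (A tour of the orbits).** *For every $M$, there are $a_1,\dots,a_T\in\mathcal X$ with $T\le2M$ and $|a_{i+1}-a_i|\le2\varepsilon(M)$, whose orbits come within $\varepsilon(M)$ of every point of $\mathcal X$. Moreover, for integers $K\ge1$,*

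$$
\varepsilon(KM)\ge\frac{\varepsilon(M)}{4K},\qquad\varepsilon(M)\ge\frac1{16M}. \tag{6}
$$

*Proof.* In an optimal cover, join two centers when their $\tau$-distance is at most $2\varepsilon(M)$. This graph is connected because the orbit space is connected. Traverse a spanning tree, choosing at each step the point of the next orbit nearest to the current point.

Next, cut a tour for $KM$ into at most $M$ runs of at most $2K$ stops, and keep one stop from each run. This gives $\varepsilon(M)\le4K\varepsilon(KM)$. The second inequality in (6) follows because $\varepsilon(1)\ge1/4$. ∎

Call a function *realizable* with a given width and depth if some sequence of networks of that size is eventually equal to it at each point. Such a network can be chosen to agree with the function on any given finite sample and outside a set of arbitrarily small $\rho$-measure. Realizable functions can be composed or run in parallel, with the usual changes in size.

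By [11, Lemma 3.1], if $W\ge7k+1$ and $L\ge2$, then $\mathcal{NN}(W,L)$ contains every continuous piecewise linear map $\mathbb R\to\mathbb R^k$ with constant end pieces and at most $(W-k-1)\lfloor\frac{W-k-1}{6k}\rfloor\lfloor\frac L2\rfloor$ breakpoints. Replacing jumps by short ramps to their left gives the following.

> **(S)** A right-continuous step function $\mathbb R\to\mathbb R^{O(d)}$ with $O(w^2\ell)$ steps is realizable with width $O(w)$ and depth $O(\ell)$.

**Lemma 8 (Encoding a walk).** *For each integer $P\ge2$, there is a partition $I_0,\dots,I_{P-1}$ of $\mathbb R^{d'}$, with empty cells allowed and $\rho(I_j)\le10B/P$, that has the following property. If $w,\ell\ge2$ and $y_0,\dots,y_{P-1}\in\mathbb Z^d$ satisfy*

$$
P+\sum_{j\ge1}\|y_j-y_{j-1}\|_1\le w^2\ell^2\log w,
$$

*then the function equal to $y_j$ on $I_j$ is realizable with width $O(w)$ and depth $O(\ell)$.*

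*Proof.* **Step 1: the cells.** Let $\psi$ interpolate linearly between the values $\psi(\pm2^j)=\frac12\pm(\frac12-2^{-j-2})$ for $0\le j\le\lceil\log_2P\rceil$, and let it be constant beyond the extreme nodes. Between those nodes, its slope is at least $1/(8(1+t^2))$.

Hence $\psi(z^{(1)})$ has density at most $8B$, apart from two atoms of mass at most $B/P$ each. Put $u=P\psi(z^{(1)})$ and $I_j=\{z:\lfloor u\rfloor=j\}$. The map $\psi$ has $O(\log P)=O(w^2\ell)$ breakpoints, so $u$ can be computed within the stated size.

**Step 2: the encoding.** Describe a lattice walk through $y_0,y_1,\dots$ by a word whose letters are the $2d$ unit steps, a tick, and a blank used for padding. The position at tick number $j+1$ is $y_j$. Before padding, the word has length at most $w^2\ell^2\log w$.

Set $\beta=\lceil\log w/(2\log(2d+2))\rceil$ and $Q=(2d+2)^\beta$, so that $\beta Q=O(w)$. Regard $\beta$ consecutive letters as one digit in base $Q$. Cut the word into $O(w^2\ell)$ blocks of $\ell$ digits.

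The block containing tick number $\lfloor u\rfloor+1$ is a nondecreasing right-continuous step function of $u$. By (S), we can therefore compute:

- the position $p$ at the start of this block;
- the number $s=u-(\text{number of ticks before the block})$;
- the code $\theta=\sum_{t=1}^\ell D_tQ^{-t}$, where $D_1,\dots,D_\ell$ are the digits of the block.

**Step 3: the decoding.** Repeat the following updates $\ell$ times:

$$
D=\lfloor Q\theta\rfloor,\qquad e=\min\{\max\{\lfloor s\rfloor,-1\},\beta\},
$$

$$
p\leftarrow p+\operatorname{move}(D,e),\qquad s\leftarrow s-\operatorname{ticks}(D),\qquad\theta\leftarrow Q\theta-D.
$$

Here $\operatorname{ticks}(D)$ counts the ticks in $D$, and $\operatorname{move}(D,-1)=0$. For $e\ge0$, $\operatorname{move}(D,e)$ is the displacement in $D$ before its $(e+1)$-st tick, or its whole displacement if there is no such tick.

While $s\ge0$, the desired tick is number $\lfloor s\rfloor+1$ in the unread part of the block. Once that tick is read, $s$ becomes negative and $p$ stays at $y_{\lfloor u\rfloor}$.

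Each nonlinear operation is a step function of one variable with $O(\beta Q)=O(w)$ steps. For $\operatorname{move}$, that variable is $(\beta+2)D+e$. Each repetition thus takes width $O(w)$ and depth $O(1)$. ∎

Below we take $w=\lfloor W/C\rfloor$ and $\ell=\lfloor L/C\rfloor$. A bounded number of these constructions then fit together inside $\mathcal{NN}(W,L)$, and $w^2\ell^2\log w\gtrsim V$.

### 7.3 Bounds for the generator approximation error

*Proof of Lemma 2.* **Upper bound.** Let $P=\lfloor cV\rfloor$ and $\varepsilon=\varepsilon(P)$. By (6), $\varepsilon\lesssim\varepsilon(V)$. Take the tour of Lemma 7 for $M=P$. There are probability weights $p_i$ with $\mathcal W_\Sigma(\mu,\sum_ip_i\delta_{a_i})\le\varepsilon$.

Assign the cells $I_j$ to stops $i(j)$ in nondecreasing order, so that for every $i$ the mass assigned to the first $i$ stops differs from $p_1+\dots+p_i$ by at most $10B/P$. Summation by parts gives

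$$
\mathcal W_1\Bigl(\sum_j\rho(I_j)\delta_{a_{i(j)}},\ \sum_ip_i\delta_{a_i}\Bigr)\le\frac{10B}P\sum_i|a_{i+1}-a_i|\le40B\varepsilon.
$$

Let $y_j$ be a nearest lattice point to $a_{i(j)}/\varepsilon$. Then $\sum_j\|y_j-y_{j-1}\|_1\le(4\sqrt d+d)P$. For small $c$, Lemma 8 realizes the function equal to $\varepsilon y_j$ on $I_j$. Rounding costs at most $\sqrt d\,\varepsilon$, and clipping can only decrease the distance to $a_{i(j)}$. Since clipped outputs are bounded, the exceptional set contributes arbitrarily little.

**Lower bound.** Let $M=KV$, where $K\ge8$ is a large constant integer, and put $\varepsilon'=\varepsilon(M)$. Greedy selection gives $M$ points of $\mathcal X$ at pairwise $\tau$-distance at least $\varepsilon'$. By the Varshamov–Gilbert bound, there are at least $2^{M/8}$ nonempty subsets of these points whose pairwise symmetric differences have size at least $M/8$.

Let $\mu_S$ be the symmetrized uniform law on such a subset $S$. For two different subsets, we may assume that $|S\setminus S'|\ge M/16$. Testing against $\operatorname{dist}(\cdot,\Sigma S')$ gives $\mathcal W_\Sigma(\mu_S,\mu_{S'})\ge\varepsilon'/16$.

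Suppose each $\mu_S$ were within $\varepsilon'/48$ of a generated law. The corresponding generators would be $\varepsilon'/48$-separated in $L^1(\rho)$. Lemma 6 and (6) would give

$$
KV\lesssim V+N\log(768KV)\lesssim V\log K,
$$

which fails for large $K$. Some $\mu_S$ therefore has approximation error at least $\varepsilon'/48\ge\varepsilon(V)/(192K)$. ∎

### 7.4 Lower bound for the error from the target

*Proof of Lemma 3.* We use the classical argument that a sample misses half of a support twice its size. Fix an invariant $\mu$, draw $Y_1,\dots,Y_{2n}$ independently from it, and put $\nu=\frac1{2n}\sum_i\delta_{Y_i}$. Take $S^\Sigma\nu$ as a random target. Its data can be written as $\sigma_jY_{i_j}$ for $j\le n$, with independent uniform indices $i_j$ and Haar elements $\sigma_j$.

Condition on the indices, the group elements, the noise, and $n$ of the $Y_i$ that include all those used. This fixes $\widehat\nu$, while the other $n$ points remain i.i.d. with law $\mu$. Resample those points to obtain $\nu'$. If $\widehat\mu_n'$ is an independent copy of $\widehat\mu_n$, then

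$$
2\,\mathbb E\,\mathcal W_\Sigma(\widehat\nu,\nu)\ge\mathbb E\,\mathcal W_\Sigma(\nu,\nu')=\tfrac12\mathbb E\,\mathcal W_\Sigma(\widehat\mu_n,\widehat\mu_n')\ge\tfrac12\mathbb E\,\mathcal W_\Sigma(\widehat\mu_n,\mu).
$$

The last step is Jensen's inequality. Taking the supremum over $\mu$ proves the lemma. ∎

### 7.5 Lower bound for the error from the source

*Proof of Lemma 4.* We find two sets that contain equally many noise points but have different probabilities. Exchanging their outputs preserves the training loss and changes the learned law.

**Step 1: an overrepresented set.** Use the cells of Lemma 8 with $P=\lfloor cV\rfloor$. We may assume $10B/P\le1/2$. Let $A$ be the union of the cells with $\widehat\rho_m(I_j)>\rho(I_j)$. By Lemma 8, $\mathbf 1_A$ is realizable. Set

$$
\delta=\widehat\rho_m(A)-\rho(A)=\tfrac12\sum_j|\widehat\rho_m(I_j)-\rho(I_j)|.
$$

A centered binomial variable $Y$ of variance $v$ has $\mathbb EY^4\le3v^2+v$. Hölder's inequality then gives $\mathbb E|Y|\ge v/\sqrt{3v+1}$. The variances of the cell counts are each at most $10Bm/P$, and their sum is at least $m/2$. Hence

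$$
\mathbb E\,\delta\ge\tfrac14(1+30Bm/P)^{-1/2}\gtrsim\min\{1,\sqrt{V/m}\}. \tag{7}
$$

**Step 2: equal counts with unequal masses.** Let $\mathcal X_0,\mathcal X_1$ be the two separated sets, and let $\kappa$ be the smaller of their numbers of data points. Pairing the data shows that $\mathbb E\kappa\ge2a^2\lfloor n/2\rfloor\ge2a^2n/3$. Put $s=\kappa m/n$, an integer at most $m/2$. We construct disjoint sets $S_0,S_1$, each containing $s$ noise points, such that

$$
|\rho(S_0)-\rho(S_1)|\ge\delta\kappa/n. \tag{8}
$$

If $s=0$, take both sets empty. Otherwise, order the noise space lexicographically by $(\mathbf 1_A(z),z^{(1)})$. Almost surely, the noise points have distinct first coordinates.

Suppose a set $U$ contains $u\ge s$ noise points. Cut it, in this order, into $u$ consecutive half-open tiles with one noise point each. The $u$ unions of $s$ cyclically consecutive tiles have average mass $s\rho(U)/u$. So one such union has at most this mass, and one has at least this mass.

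If $\widehat\rho_m(A)\ge1/2$, apply this to $A$. We obtain $S_0$ with $s$ noise points and mass at most $(1-\delta)s/m$. Its complement has $m-s\ge s$ noise points and mass at least $(m-s)/m$. It therefore contains a set $S_1$ with $s$ noise points and mass at least $s/m$.

If $\widehat\rho_m(A)<1/2$, start from $A^c$ instead. The same argument gives $\rho(S_0)\ge(1+\delta)s/m$ and $\rho(S_1)\le s/m$. In both cases (8) holds, and each set is a union of $O(1)$ order intervals.

**Step 3: two exact minimizers.** Select $\kappa$ data points in each of $\mathcal X_0$ and $\mathcal X_1$. Cut $S_0$, $S_1$ and the remaining set into consecutive pieces with $m/n$ noise points each. Define $g$ by sending the pieces of $S_i$ bijectively to the selected points of $\mathcal X_i$, and the other pieces bijectively to the other data points. If the remaining set has no noise point, send it to $0$. Define $g'$ by exchanging the roles of $S_0$ and $S_1$. Both maps satisfy (4).

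Each map equals $h_0(z^{(1)})$ on $A^c$ and $h_1(z^{(1)})$ on $A$, for right-continuous step functions $h_0,h_1$ with $O(n)$ steps. For a two-orbit target, replace the data by fixed orbit representatives and list equal representatives consecutively. Then $O(1)$ steps suffice.

In either case, (S) applies to $h_0$ and $h_1$. To select between them, clip the coordinates of $h_1-h_0$ to $[-2\cdot\mathbf 1_A,\,2\cdot\mathbf 1_A]$ and add $h_0$. Thus $g$ and $g'$ are realizable in $\mathcal G$.

The function $f=\min\{\operatorname{dist}(\cdot,\mathcal X_0),\gamma\}$ belongs to $\Gamma_\Sigma$. It equals $0$ on $\mathcal X_0$ and $\gamma$ on $\mathcal X_1$. By (8),

$$
\Bigl|\int f\circ g\,d\rho-\int f\circ g'\,d\rho\Bigr|\ge\gamma\delta\kappa/n.
$$

Replace $g,g'$ by the first networks in their realizing sequences that agree with them on the noise sample and retain half of this bound. All choices can be made measurably, and (4) is preserved. By the triangle inequality, the two errors sum to at least $\gamma\delta\kappa/(2n)$. Since $\delta$ and $\kappa$ are independent, (7) shows that one of the two rules has the required expected error. ∎

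### 7.6 Upper bound for the error from the source

*Proof of Lemma 5.* Put $\varepsilon=\varepsilon(V)$ and take the tour of Lemma 7 for $M=V$. Let $\mathcal F\subset\Gamma_\Sigma$ consist of the functions

$$
f_v(x)=\min_i\{v_i+\tau(x,a_i)\},\qquad v_i\in\varepsilon\mathbb Z,\quad v_1=0,\quad|v_{i+1}-v_i|\le3\varepsilon.
$$

There are at most $7^{2V}$ of them.

Given $f\in\Gamma_\Sigma$ with $f(a_1)=0$, take $v_i=\varepsilon\lceil f(a_i)/\varepsilon\rceil$. Then $f_v\ge f$ on all of $\mathbb R^d$, and $f_v\le f+3\varepsilon$ on $\mathcal X$. So every compactly supported law $\alpha$, whether or not it lives on $\mathcal X$, satisfies

$$
d_{\mathcal F}(\alpha,\mu)\le\mathcal W_\Sigma(\alpha,\mu)\le d_{\mathcal F}(\alpha,\mu)+3\varepsilon.
$$

The supremum in the lemma is therefore at most

$$
3\varepsilon+\sup_{f\in\mathcal F,\ g\in\mathcal G}\Bigl|\int f\circ g\,d(\rho-\widehat\rho_m)\Bigr|.
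$$

The functions $f\circ g-f(0)$ are bounded by $\sqrt d$. For generators, $\|g-g'\|_{L^2}^2\le2\sqrt d\,\|g-g'\|_{L^1}$. By Lemma 6, this class of functions has $L^2(\nu)$ entropy $O(V\log(2/\delta))$ at each scale $\delta<1$, uniformly in $\nu$. Symmetrization and Dudley's entropy integral [21, Theorem 2.14.1] bound the expectation of the last supremum by

$$
Cm^{-1/2}\int_0^1\sqrt{V\log(2/\delta)}\,d\delta\lesssim\sqrt{V/m}.
$$

That supremum is also at most $2\sqrt d$. ∎

### 7.7 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Comparing volumes gives $\varepsilon(M)\ge(|\Sigma|M)^{-1/d}$. A sample of size $n$ misses at least half of $2n$ orbits chosen at pairwise distance at least $\varepsilon(2n)$, so $r_n\ge\varepsilon(2n)/2$. Theorem 1(a) now gives the lower bound.

For the upper bound, take a maximal set with pairwise $\tau$-distances greater than $t\le2$. By volume, at most $(4/t)^d/|\Sigma|$ of its points satisfy $|\sigma x-x|>t$ for every $\sigma\ne I$. The others lie within $O_\Sigma(t)$ of finitely many proper subspaces. The covering numbers of the orbit space thus satisfy

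$$
\mathcal N(t)\le(4/t)^d/|\Sigma|+O_\Sigma(t^{1-d}).
$$

This gives $\varepsilon(V)\lesssim(|\Sigma|V)^{-1/d}$ for large $V$. The empirical transport bound of [22], applied in the orbit space, gives

$$
r_n\lesssim\alpha+n^{-1/2}\int_\alpha^2\sqrt{\mathcal N(t)}\,dt\qquad(0<\alpha\le1).
$$

Take $\alpha=(|\Sigma|n)^{-1/d}$. Since $d\ge3$, the right side is $O(\alpha)+O_\Sigma(\alpha^{3/2}\log(2/\alpha))$, which is $O(\alpha)$ for large $n$. Apply Theorem 1(b). ∎

*Proof of Proposition 1.* Sort the noise by its first coordinate. Cut the line at the order statistics of ranks $jm/n+1$, for $1\le j<n$, and send the $i$-th half-open interval to the data point $x_i$. This map satisfies (4) and is realizable by (S). Passing to a network changes its error by an arbitrarily small amount.

The interval masses $w_i$ are independent of the data. Given $w$, the expected error is $\mathbb E\|\sum_iw_i(\delta_{x_i}-\mu)\|$, in the seminorm dual to $\Gamma_\Sigma$. This is convex in $w$, so its maximum on a cube $[0,t]^n$ occurs at a vertex. Adding independent centered terms cannot decrease it. The expected error is therefore at most $nr_n\,\mathbb E\max_iw_i$.

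Each $w_i$ is a sum of at most $m/n+1$ uniform spacings. For $2\le t\le n$, Chernoff's bound gives

$$
\mathbb P(w_i>t/n)\le\mathbb P\bigl(\operatorname{Bin}(m,t/n)\le m/n\bigr)\le e^{-tm/(8n)}.
$$

If $m\ge n\log n$, a union bound and integration give $n\,\mathbb E\max_iw_i\lesssim1$. ∎

## 8. Proof of Theorem 2

### 8.1 Upper bound

Suppose that $p\ge N$ points $x_i$ are shattered. Apply Lemma 1 to the $p|\Sigma|WL$ tests that record the hidden activations at all points $\sigma x_i$. For each joint outcome, the $p$ averaged outputs are polynomials of degree at most $L+1$ in the weights. By (5),

$$
2^p\le(2p|\Sigma|WL+1)^N\,e^{CV_+}\,\bigl(8ep(L+1)/N\bigr)^N.
$$

Take logarithms and absorb the terms $N\log p$ as in Lemma 6. This gives $p\le C(V_++N\log|\Sigma|)$.

### 8.2 The term $V$

By Lemma 8, there are $p\gtrsim V$ points $t_j\in[-1,1]$, in distinct cells, on which a network $h$ of width $O(w)$ and depth $O(\ell)$ can take any prescribed values in $\{0,1\}$. Put $x_j=\frac{3+t_j}4e_1$ and

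$$
\phi(y)=\operatorname{ReLU}\Bigl(h(4y_1-3)-K\Bigl[\operatorname{ReLU}(-y_1)+\sum_{i\ge2}|y_i|\Bigr]\Bigr).
$$

The bracket vanishes at $x_j$ and is positive at every other point of its orbit. For large $K$, we therefore have $S_\Sigma\phi(x_j)>0$ exactly when $h(t_j)=1$.

### 8.3 The term $W^2L\log|\Sigma|$

By Section 8.2, we may assume that $|\Sigma|$ exceeds a constant depending on $d$.

**Step 1: a plane with many rotations.** Jordan's theorem states that every finite subgroup of $O(d)$ has an abelian subgroup whose index is bounded in terms of $d$. Such a subgroup splits $\mathbb R^d$ into lines, on which it acts by signs, and planes, on which it acts by rotations. Hence there is a plane $E$ whose stabilizer $\Sigma_E$ induces exactly $q\ge200$ rotations of $E$, with $\log q\gtrsim\log|\Sigma|$.

Choose orthonormal coordinates with $E=\operatorname{span}(e_1,e_2)$. If $\Sigma_E$ induces any reflections of $E$, put $e_1$ on a mirror. The $\Sigma_E$-orbit of $e_1$ then consists of the points $(\cos\alpha_l,\sin\alpha_l)$, where $\alpha_l=2\pi l/q$.

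**Step 2: many labels from one parameter.** Put $\chi_\theta(y)=y_1/q-|y_2-\theta|$. For $r>0$,

$$
\max_{\sigma\in\Sigma_E}\chi_\theta(\sigma re_1)=r\,G(\theta/r),\qquad G(t)=\max_l\Bigl(\frac{\cos\alpha_l}q-|\sin\alpha_l-t|\Bigr).
$$

For $t\in[0,1/2]$, the terms with $\cos\alpha_l\le0$ are negative. Among the other terms, those with sine in $[0,\frac12+\frac7q]$ have cosine greater than $0.8$, and their consecutive sines are between $5/q$ and $7/q$ apart.

Thus $G>0$ within $1/(2q)$ of each such sine, and $G<0$ within $1/(2q)$ of each midpoint between consecutive ones. Every interval of length $10/q$ in $[0,1/2]$ therefore contains a closed interval of length $1/q$ on which $G$ has either prescribed strict sign.

Let $k=\lfloor\log_{10}(q/2)\rfloor$ and fix $\xi\in\{0,1\}^k$. Starting from $J_0=[0,1/q]$, choose nested closed intervals $J_j$ of length $10^{-j}/q$ on which $G(10^j\theta)$ is positive if $\xi_j=1$ and negative if $\xi_j=0$. This is possible because $10^jJ_{j-1}$ has length $10/q$ and lies in $[0,1/2]$. Fix $\theta(\xi)\in J_k$.

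Now replace $e_1$ by a nearby unit vector $e\in E$. The finitely many strict inequalities persist. We can also arrange that $\sigma e\notin E$ for all $\sigma\notin\Sigma_E$, since each $E\cap\sigma^{-1}E$ is at most a line.

**Step 3: using all the weights.** Let $R=\lfloor cW^2L\rfloor$ and $\lambda_u=10^{-u(k+1)}$. Consider the points

$$
x_{u,j}=\lambda_u10^{-j}e,\qquad1\le u\le R,\quad1\le j\le k.
$$

On the $\Sigma_E$-orbit of $x_{u,j}$, the quantity $|y_1|+|y_2|$ lies in $[10^{-k}\lambda_u,\ \sqrt2\lambda_u/10]$. These intervals are disjoint for different $u$.

Given labels $\xi^1,\dots,\xi^R\in\{0,1\}^k$, let $\Theta$ be a continuous piecewise linear function with $2R$ breakpoints and constant end pieces that equals $\lambda_u\theta(\xi^u)$ on the $u$-th interval. By [11, Lemma 3.1], the function

$$
\phi(y)=\operatorname{ReLU}\Bigl(\frac{y_1}q-\bigl|y_2-\Theta(|y_1|+|y_2|)\bigr|-K\sum_{i\ge3}|y_i|\Bigr)
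$$

belongs to $\mathcal{NN}(W,L)$ when $c$ is small. For large $K$, it vanishes at all $\sigma x_{u,j}$ with $\sigma\notin\Sigma_E$. By Step 2 and scaling, $S_\Sigma\phi(x_{u,j})>0$ exactly when $\xi^u_j=1$. We have shattered $Rk\gtrsim W^2L\log|\Sigma|$ points. Together with Section 8.2, this proves the lower bound. ∎
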